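\documentclass[3p]{elsarticle}
\usepackage{amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{Sharp learning conditions for the Hamilton--Jacobi equation\\ in a model of system uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the reinforcement learning model of Murray and Palladino, an agent minimizes a discounted cost averaged over a belief on the dynamics. Their main theorem gives a Hamilton--Jacobi equation on any ball where the belief is exact. We study how much learning this equation needs, for bounded $L$-Lipschitz dynamics, running costs Lipschitz in the state, and discount rate $\lambda$. If $\lambda>L/2$, the equation holds at every single state where the belief is exact. For each $\lambda\le L/2$ this can fail. For uniformly $C^{k-1,1}$ dynamics it holds at almost every such state if $\lambda\ge L/(k+1)$, and this threshold is sharp in dimension at least three. If $\lambda>L$, it holds for every belief up to an optimal multiple of the model error at the state considered. Conversely, for any $\lambda>0$, if the equation holds on an open set for every running cost, then the belief is exact on that set.
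\end{abstract}

\end{frontmatter}

\section{Introduction}

Many methods of model-based reinforcement learning keep a probability distribution over possible dynamics and choose actions by minimizing the expected cost \cite{PILCO}. Such averaged problems do not in general obey a dynamic programming principle in the state variable. Different models carry one initial state to different places, so the problem left after a short time is not of the kind one started with.

Murray and Palladino \cite{MP} (see also \cite{MP19}) gave a continuous time formulation of this situation and found a case in which dynamic programming survives. They assume \emph{absolute local learning}: almost every model agrees with the true dynamics on a whole ball. The averaged value function then solves the Hamilton--Jacobi equation of the true system in that ball. As they point out, statistical estimates need not satisfy this hypothesis. Nor does it follow from perfect observation of the agent's own path, which only gives information along a curve.

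Related work has taken several directions. Necessary conditions for averaged problems are given in \cite{BK}, sample approximations are studied in \cite{AMS}, and shared feedback laws in \cite{BIGKV}. Pesare, Palladino and Falcone \cite{PPF} prove that finite horizon value functions are Lipschitz in the belief, for the Wasserstein distance built on the supremum norm. That estimate is global, and concerns values rather than the equation. Aronna, Palladino and Sierra \cite{APS} restore dynamic programming for finite horizon problems by taking the states of all the models as the new state. Their equation needs no learning, but it is posed on a space of square integrable functions of the model. For finite Markov decision processes, Benyamine et al.\ \cite{BGPJD} classify the monotone law-invariant risk measures compatible with dynamic programming. The expectation over a model drawn once is not among them. To our knowledge, the learning hypothesis of \cite{MP} for the equation in the original state space has been neither weakened nor shown to be necessary.

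The goal of this paper is to do both. We keep the standing assumptions of \cite{MP}, recalled below. Let $L$ be the Lipschitz constant of the dynamics, $\lambda>0$ the discount rate, and $K$ the closed set of states at which the belief is exact for all control values. The theorem of \cite{MP} covers the interior of $K$. We prove the following.
\begin{enumerate}
\item[(i)] If $\lambda>L/2$, the equation holds at every point of $K$, even an isolated one (Theorem \ref{thm:main}). It therefore holds along the path of an agent whose belief fits that path exactly and whose control explores on a suitable set of times, which may have arbitrarily small measure (Corollary \ref{cor:path}). Both statements can fail for each $\lambda\le L/2$ (Theorem \ref{thm:sharp1}).
\item[(ii)] If the dynamics are uniformly $C^{k-1,1}$ in the state and $\lambda\ge L/(k+1)$, the equation holds almost everywhere on $K$ (Theorem \ref{thm:main}). For each smaller $\lambda$, in dimension three or more, it can fail at every point of a cube which $K$ nearly fills and on which the value function is constant (Theorem \ref{thm:sharp2}).
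\item[(iii)] If $\lambda>L$, the equation holds for every belief, up to an optimal constant times the model error at the point considered (Theorem \ref{thm:noisy}). No such bound holds for $\lambda\le L$ (Theorem \ref{thm:sharp1}).
\item[(iv)] For any fixed $\lambda>0$, the equation holds on an open set for every running cost only if that set lies in $K$ (Theorem \ref{thm:open}). A single state lies in $K$ exactly when an infinitesimal dynamic programming principle holds there for every running cost and every $\lambda>L/2$ (Theorem \ref{thm:point}).
\end{enumerate}
The number $L/2$ has a simple origin. Models which agree at the initial state separate by $O(h^2)$ in time $h$. When $\lambda<L$, a separation $r$ can change the cost by an amount of order $r^{\lambda/L}$. The equation survives when $h^{2\lambda/L}=o(h)$. Most of the work below lies in the converse and in the examples.

\subsection{Model and Assumptions}

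Let $U\subset\R^m$ be compact and nonempty, and let $\mathcal U$ be the set of measurable maps $u:[0,\infty)\to U$. Throughout, $\lambda>0$ and the following hold.
\begin{itemize}
\item[(H1)] $X$ is the set of maps $f:\R^n\times U\to\R^n$ such that $|f|\le C$ and
$|f(x,a)-f(x',a')|\le L(|x-x'|+|a-a'|)$, for given constants $C,L>0$.
\item[(H2)] The running cost $J:\R^n\times U\to\R$ is continuous, and $|J(x,a)-J(x',a)|\le L_J|x-x'|$ for some $L_J$.
\item[(H3)] The true dynamics $\tilde f$ belongs to $X$.
\end{itemize}
With the topology of locally uniform convergence, $X$ is compact and metrizable. The belief at time $t$ is a Borel probability measure $\pi(t)$ on $X$. The time $t$ is only a parameter in what follows, so we write $\pi=\pi(t)$, and $\E$ for integration in $f$ against $\pi$.

Let $x^f(s;x,u)$ solve $\dot x=f(x,u)$ with initial state $x$, and write $\tilde x=x^{\tilde f}$. We omit arguments that are clear from the context. The value function is
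\[
V(x)=\inf_{u\in\mathcal U}\E\,\cE^f(x,u),\qquad
\cE^f(x,u)=\int_0^\infty e^{-\lambda s}J(x^f(s),u(s))\,ds .
\]
The equation of \cite{MP} is
\begin{equation}\label{HJ}
\lambda V(x)=H(x,\nabla V(x)),\qquad H(x,p)=\min_{a\in U}\{J(x,a)+p\cdot\tilde f(x,a)\}.
\end{equation}
We measure the local error of the belief by
\[
\rho(x,a)=\E|f(x,a)-\tilde f(x,a)|,\qquad
\rho_r(x)=\max\{\rho(y,a):|y-x|\le r,\ a\in U\},
\]
and define the \emph{learned set} $K=\{x:\rho(x,a)=0\text{ for all }a\in U\}$. The function $\rho$ is $2L$-Lipschitz. Since a closed set of full measure contains $\supp\pi$, every $f\in\supp\pi$ equals $\tilde f$ on $K\times U$. Thus absolute local learning on a ball means that the ball lies in $K$.

\subsection{Mathematical Preliminaries}

We write $D^+V(x)$ and $D^-V(x)$ for the Fr\'echet superdifferential and subdifferential. We say that \eqref{HJ} \emph{holds at $x$} if
\[
\lambda V(x)\le H(x,p)\ \text{ for }p\in D^+V(x),\qquad
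\lambda V(x)\ge H(x,p)\ \text{ for }p\in D^-V(x).
\]
A viscosity solution on an open set is a continuous function with this property at each point. The Bellman operator of the true system is
\[
T_h\phi(x)=\inf_{u\in\mathcal U}\Big\{\int_0^he^{-\lambda s}J(\tilde x(s),u(s))\,ds+e^{-\lambda h}\phi(\tilde x(h))\Big\}.
\]
The \emph{infinitesimal dynamic programming principle} at $x$ is the relation
\begin{equation}\label{IDP}
V(x)=T_hV(x)+o(h)\qquad\text{as }h\downarrow0 .
\end{equation}
Unlike \eqref{HJ}, it carries information even when $D^\pm V(x)$ are both empty.

We use two facts from \cite[Chapter II]{BCD}. First, viscosity solutions are stable under locally uniform convergence of the solutions and of the continuous Hamiltonians. Second, let $F$ be a bounded Lipschitz vector field, $j$ a bounded Lipschitz function, and $W$ a viscosity solution of $\lambda W=j+F\cdot\nabla W$ in an open set. Then
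\begin{equation}\label{char}
W(y(0))=\int_0^he^{-\lambda s}j(y(s))\,ds+e^{-\lambda h}W(y(h))
\end{equation}
for each solution of $\dot y=F(y)$ that stays in the set on $[0,h]$. We also use the Lebesgue--Besicovitch theorem \cite[Chapter 1]{EG}: if $\nu_s$ and $\nu_0$ are mutually singular finite measures on $\R^n$, then $\nu_s(B(y,\delta))/\nu_0(B(y,\delta))\to0$ as $\delta\to0$, for $\nu_0$-a.e.\ $y$.

We set $\alpha=\lambda/L$, and $\kappa=L_J/(\lambda-L)$ when $\lambda>L$. The letter $c$ denotes positive constants that may change from line to line.

\section{Properties of the value function}

We begin with the dependence of the cost on the initial state. The exponents are classical \cite[Chapter III]{BCD}. We need a concave modulus, in order to average over models.

\begin{proposition}\label{prop:mod}
There is a concave nondecreasing $\omega:[0,\infty)\to[0,\infty)$ such that
\[
|\cE^f(y,u)-\cE^f(y',u)|\le\omega(|y-y'|)\qquad\text{for }f\in X,\ u\in\mathcal U,\ |y-y'|\le 2C/L .
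\]
As $r\to0$, $\omega(r)$ is $O(r)$ if $\lambda>L$, $O(r|\log r|)$ if $\lambda=L$, and $O(r^\alpha)$ if $\lambda<L$. In particular $V$ is continuous.
\end{proposition}

\begin{proof}
Let $R=2C/L$. Put $\Theta(z)=z$ on $[0,R]$ and $\Theta(z)=R+R\log(z/R)$ for $z\ge R$. The distance $D$ between the two trajectories satisfies $\dot D\le\min\{LD,2C\}$. For $r\le R$, the function $\Theta(re^{Ls})$ solves the corresponding equality with initial value $r$. By comparison we may take
\[
\omega(r)=L_J\int_0^\infty e^{-\lambda s}\Theta(re^{Ls})\,ds
=\frac{L_J}{L}\,r^\alpha\int_r^\infty z^{-\alpha-1}\Theta(z)\,dz .
\]
The first expression is concave and nondecreasing, because $\Theta$ is. The second gives the behavior at $0$.
\end{proof}

Next we prove a dynamic programming principle with an error term, valid for every belief. Part $ii)$ is a continuous time form of the simulation lemma of Kearns and Singh \cite{KS}. A similar Gr\"onwall estimate is used in \cite{PPF}.

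\begin{proposition}\label{prop:DPP}
Let $x\in\R^n$.
\begin{itemize}
\item[$i)$] If $0<h\le1/L$ and $\Delta=3h\rho_{Ch}(x)$, then $|V(x)-T_hV(x)|\le L_Jh\Delta+\omega(\Delta)$.
\item[$ii)$] If $\lambda>L$, then $T_h^-V(x)\le V(x)\le T_h^+V(x)$ for all $h>0$, where $T_h^\pm$ is the Bellman operator with running cost $J\pm\kappa\rho$.
\end{itemize}
\end{proposition}

\begin{proof}
Given $u$, let $x_h^f$ start at $x$, follow $\tilde f$ on $[0,h]$, and follow $f$ afterwards. Let $\cE^f_h(x,u)$ be its cost. The state $x_h^f(h)=\tilde x(h)$ does not depend on $f$. Minimizing first over the part of $u$ after time $h$ therefore gives
\begin{equation}\label{hybrid}
T_hV(x)=\inf_{u\in\mathcal U}\E\,\cE_h^f(x,u).
\end{equation}
Put $g^f(s)=|(f-\tilde f)(\tilde x(s),u(s))|$, so that $\E g^f(s)=\rho(\tilde x(s),u(s))$. By Gr\"onwall's lemma,
\begin{equation}\label{gron}
|x^f(\tau)-x_h^f(\tau)|\le\int_0^{\min\{\tau,h\}}e^{L(\tau-s)}g^f(s)\,ds .
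\end{equation}
For $i)$, let $D^f=\max_{[0,h]}|x^f-\tilde x|$. Then $D^f\le2Ch\le 2C/L$, and $\E D^f\le\Delta$ by \eqref{gron}. Splitting the costs at time $h$ gives
\[
|\cE^f(x,u)-\cE^f_h(x,u)|\le L_JhD^f+\omega(D^f).
\]
We conclude by Jensen's inequality and \eqref{hybrid}. For $ii)$, multiply \eqref{gron} by $L_Je^{-\lambda\tau}$ and integrate in $\tau$ and $f$. This yields
\[
|\E\,\cE^f(x,u)-\E\,\cE_h^f(x,u)|\le\kappa\int_0^he^{-\lambda s}\rho(\tilde x(s),u(s))\,ds .
\]
The right side depends only on the restriction of $u$ to $[0,h]$, so we may minimize as in \eqref{hybrid}.
\end{proof}

\section{Differential equation under weaker learning}

For an integer $k\ge1$ we consider the following regularity condition. For $k=1$ it already follows from (H1).
\begin{itemize}
\item[(R$_k$)] The maps $f(\cdot,a)$, for $f\in\supp\pi\cup\{\tilde f\}$ and $a\in U$, are $C^{k-1}$, and their derivatives of order $k-1$ have a common Lipschitz constant.
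\end{itemize}

\begin{theorem}\label{thm:main}
Assume (H1)--(H3). Both \eqref{IDP} and \eqref{HJ} hold
\begin{itemize}
\item[$i)$] at every $x\in K$, if $\lambda>L/2$;
\item[$ii)$] at $x$, if for some real $k\ge1$ either $\rho_r(x)=O(r^k)$ as $r\to0$ and $\lambda>L/(k+1)$, or $\rho_r(x)=o(r^k)$ and $\lambda\ge L/(k+1)$;
\item[$iii)$] at Lebesgue almost every $x\in K$, if (R$_k$) holds and $\lambda\ge L/(k+1)$.
\end{itemize}
\end{theorem}

\begin{proof}
We first check that \eqref{IDP} implies \eqref{HJ}. Let $\phi(y)=V(x)+p\cdot(y-x)$. Since $|\tilde x(s)-x|\le Cs$, the quantity minimized in $T_h\phi(x)$ equals
\[
(1-\lambda h)V(x)+\int_0^h\big[J(x,u(s))+p\cdot\tilde f(x,u(s))\big]ds+O(h^2),
\]
uniformly in $u$. If $p\in D^+V(x)$, then $V\le\phi+o(h)$ within distance $Ch$ of $x$. Hence
\begin{equation}\label{test}
T_hV(x)\le V(x)+h\big(H(x,p)-\lambda V(x)\big)+o(h).
\end{equation}
If $p\in D^-V(x)$, the reverse inequality holds. Together with \eqref{IDP}, these give \eqref{HJ}.

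In case $ii)$, the number $\Delta$ of Proposition \ref{prop:DPP} is $O(h^{k+1})$ with $(k+1)\alpha>1$, or $o(h^{k+1})$ with $(k+1)\alpha\ge1$. Either way $\omega(\Delta)=o(h)$ by Proposition \ref{prop:mod}, which proves \eqref{IDP}. Case $i)$ follows, because $\rho_r(x)\le2Lr$ for $x\in K$.

For $iii)$, let $K'\subset K$ be the set of density points of $K$. The set $K\setminus K'$ is null, so at each $x\in K'$ we have
\[
\sup_{|y-x|\le r}\dist(y,K')=o(r).
\]
Consequently, a differentiable function that vanishes on $K'$ has zero gradient on $K'$. Let $f\in\supp\pi$ and $a\in U$. By induction, all derivatives of $(f-\tilde f)(\cdot,a)$ of order at most $k-1$ vanish on $K'$. Taylor's formula gives $|(f-\tilde f)(y,a)|\le c\dist(y,K')^k$, uniformly in $f$ and $a$. Hence $\rho_r(x)=o(r^k)$ on $K'$, and $ii)$ applies.
\end{proof}

\textbf{Remarks:}
\begin{itemize}
\item[$1)$] At an interior point of $K$, part $ii)$ applies with every $k$, and so for every $\lambda>0$. This recovers the theorem of \cite{MP}.
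\item[$2)$] In part $i)$ the agent needs no knowledge of $\tilde f$ away from $x$. The hypothesis and the conclusion \eqref{HJ} involve only $\tilde f(x,\cdot)$. Moreover \eqref{IDP} holds with $\tilde f$ replaced by the frozen field $(y,a)\mapsto\tilde f(x,a)$, which also belongs to $X$.
\end{itemize}

We now apply the theorem to an agent who sees only its own path. Let $\tilde u$ be the control actually used, and $\tilde x$ the resulting trajectory.

\begin{definition}
The belief $\pi(t)$ is \emph{consistent} if $x^f(\cdot\,;\tilde x(0),\tilde u)=\tilde x$ on $[0,t]$ for $\pi(t)$-almost every $f$. The control $\tilde u$ is \emph{exploring} if $\{s\in I:\tilde u(s)\in O\}$ has positive measure for every nonempty open interval $I\subset(0,\infty)$ and every nonempty relatively open $O\subset U$.
\end{definition}

Consistency is the property expected from Bayesian conditioning on a noiseless observation of the path. Exploration is a form of the dithering used in adaptive control, and any control becomes exploring after a change on a set of measure less than $\e$. To see this, list the pairs $(I_i,a_i)$, $i\ge1$, formed by a rational interval and a point of a countable dense subset of $U$. Choose successively disjoint compact nowhere dense sets $E_i\subset I_i$ with $0<|E_i|<\e2^{-i}$, and use the value $a_i$ on $E_i$.

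\begin{corollary}\label{cor:path}
Let $\lambda>L/2$ and $t>0$. If $\tilde u$ is exploring and $\pi(t)$ is consistent, then the value function of $\pi(t)$ satisfies \eqref{IDP} and \eqref{HJ} at $\tilde x(s)$ for every $s\in[0,t]$.
\end{corollary}

\begin{proof}
If $f$ reproduces the path, the continuous map $(s,a)\mapsto(f-\tilde f)(\tilde x(s),a)$ vanishes at $(s,\tilde u(s))$ for almost every $s\in[0,t]$. These points are dense in $[0,t]\times U$. Thus $\tilde x([0,t])\subset K$, and Theorem \ref{thm:main} applies.
\end{proof}

A belief built from noisy data may be exact nowhere. The next result covers that case.

\begin{theorem}\label{thm:noisy}
Assume (H1)--(H3) and $\lambda>L$. For every belief and every $x\in\R^n$,
\begin{align*}
\lambda V(x)&\le\min_{a\in U}\{J(x,a)+p\cdot\tilde f(x,a)+\kappa\rho(x,a)\}\quad\text{for }p\in D^+V(x),\\
\lambda V(x)&\ge\min_{a\in U}\{J(x,a)+p\cdot\tilde f(x,a)-\kappa\rho(x,a)\}\quad\text{for }p\in D^-V(x).
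\end{align*}
The constant $\kappa=L_J/(\lambda-L)$ cannot be lowered.
\end{theorem}

\begin{proof}
The costs $J\pm\kappa\rho$ satisfy (H2). So \eqref{test} and its reverse hold for $T_h^\pm$, with the corresponding Hamiltonians. Proposition \ref{prop:DPP}, $ii)$, then gives both inequalities.

For the last claim take $n=1$, $J(y)=L_Jy$ and $f(y)=L\max\{-1,\min\{y,1\}\}$. Let $\pi=\delta_f$ and $\tilde f=f+\eta$ with $\eta>0$. Then $V(0)=0$, and $V'(0)=\kappa$ by dominated convergence. Hence $H(0,V'(0))-\lambda V(0)=\kappa\eta$, while $\rho\equiv\eta$.
\end{proof}

\section{Necessity of learning}

One might expect that the errors of different models can cancel in the average, so that \eqref{HJ} holds without exact learning. We show that no belief achieves this on an open set for all costs. The difficulty is that a model may move very slowly, or return many times to its starting point, and both effects contribute to $V$ at leading order.

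\begin{theorem}\label{thm:open}
Assume (H1) and (H3). Fix $\lambda>0$ and an open set $\Omega\subset\R^n$. Then $V$ is a viscosity solution of \eqref{HJ} in $\Omega$ for every $J$ satisfying (H2) if and only if $\Omega\subset K$.
\end{theorem}

\begin{proof}
Sufficiency is the theorem of \cite{MP}, recovered above. For necessity, fix $x\in\Omega$ and $a\in U$. We show that $\rho(x,a)=0$.

\emph{Step 1: reduction to one control.} Define the occupation measures of the constant control $a$ by
\[
\mu_y^f=\int_0^\infty e^{-\lambda s}\delta_{x^f(s;y,a)}\,ds,\qquad\mu_y=\E\mu_y^f .
\]
Let $j$ be bounded and Lipschitz, and put $W(y)=\int j\,d\mu_y$. Let $V_N$ be the value function for the cost $J(y,a')=j(y)+N|a'-a|$. Clearly $V_N\le W$. A control whose averaged cost is at most $W(y)$ satisfies
\[
N\int_0^\infty e^{-\lambda s}|u(s)-a|\,ds\le2\|j\|_\infty/\lambda .
\]
By Gr\"onwall's lemma its trajectories are within $O(1/N)$ of those of $a$ on any fixed interval $[0,S]$, uniformly in $y$ and $f$. Thus $W-V_N\le c_S/N+2\|j\|_\infty e^{-\lambda S}/\lambda$, and $V_N\to W$ uniformly.

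The Hamiltonian of $V_N$ equals $j(y)+p\cdot\tilde f(y,a)$ as soon as $N\ge L|p|$. By stability, $W$ solves the corresponding linear equation in $\Omega$. From now on we omit $a$. Since $j$ is arbitrary, \eqref{char} gives
\begin{equation}\label{meas}
\mu_y=\int_0^he^{-\lambda s}\delta_{\tilde x(s;y)}\,ds+e^{-\lambda h}\mu_{\tilde x(h;y)}
\end{equation}
as long as the true trajectory stays in $\Omega$. If $\tilde f(x)=0$, this says that $\mu_x=\delta_x/\lambda$. Then almost every model stays at $x$, so $f(x)=0$ almost surely. We may therefore assume $\tilde f(x)\ne0$.

\emph{Step 2: densities along a true trajectory.} Let $\gamma(r)=\tilde x(r;x)$ for $r\in I=[-r_0,r_0]$. For small $r_0$ this is a bi-Lipschitz $C^1$ parametrization of an arc $\Gamma\subset\Omega$. By \eqref{meas},
\begin{equation}\label{arc}
\mu_{\gamma(r)}=\int_r^{r_0}e^{-\lambda(s-r)}\delta_{\gamma(s)}\,ds+e^{\lambda r}\nu,
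\qquad \nu=e^{-\lambda r_0}\mu_{\gamma(r_0)} .
\end{equation}
The finite measure $\nu$ does not depend on $r$. Decompose it with respect to the image under $\gamma$ of Lebesgue measure on $I$. Apply the Lebesgue--Besicovitch theorem to the singular part, and Lebesgue's differentiation theorem to the density. Write $y=\gamma(r)$, $\Gamma_\delta^+=\gamma((r,r+\delta))$ and $\Gamma_\delta^-=\gamma((r-\delta,r))$. We obtain $q\in L^1(I)$ such that, for almost every $r$, $\mu_y(\{y\})=0$ and
\begin{equation}\label{dens}
\frac{\mu_y(B(y,\delta)\setminus\Gamma)}{\delta}\to0,\qquad
\frac{\mu_y(\Gamma_\delta^+)}{\delta}\to1+q(r),\qquad
\frac{\mu_y(\Gamma_\delta^-)}{\delta}\to q(r)
\end{equation}
as $\delta\to0$.

\emph{Step 3: the models move along $\Gamma$ without stopping.} Fix such an $r$. If $f(y)$ is not a multiple of $\tilde f(y)$, then $x^f(s;y)\notin\Gamma$ for small $s>0$. In that case
\[
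\liminf_{\delta\to0}\delta^{-1}\mu_y^f(B(y,\delta)\setminus\Gamma)\ge1/C .
\]
By Fatou's lemma and \eqref{dens}, these $f$ form a null set. That set is open, so it misses $\supp\pi$. By continuity in $r$,
\[
f(\gamma(r))=b^f(r)\tilde f(\gamma(r))\qquad\text{for all }f\in\supp\pi,\ r\in I .
\]
The scalar functions $b^f$ are uniformly bounded, and they have a common Lipschitz constant $\Lambda>0$. By uniqueness, the model $f$ moves along $\Gamma$ according to $\dot r=b^f(r)$ until it reaches an endpoint.

For $r$ as in \eqref{dens}, we have $b^f(r)\ne0$ almost surely, since $\mu_y(\{y\})=0$. For such $f$,
\[
\liminf_{\delta\to0}\delta^{-1}\mu_y^f(\Gamma^+_\delta\cup\Gamma^-_\delta)\ge|b^f(r)|^{-1}.
\]
Fatou's lemma gives $\E|b^f(r)|^{-1}\le1+2q(r)$, and therefore
\begin{equation}\label{integr}
\E\int_I|b^f(r)|^{-1}\,dr<\infty .
\end{equation}
A Lipschitz function with integrable reciprocal has no zero. After discarding a null set of $f$, we may assume that $b^f$ never vanishes on $I$.

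\emph{Step 4: the first moment of $1/b^f$.} Let $W^f(y)=\int j\,d\mu_y^f$. Its derivative along trajectories of $f$ is $\lambda W^f-j$. Hence
\[
\frac{d}{dr}W^f(\gamma(r))=\frac{(\lambda W^f-j)(\gamma(r))}{b^f(r)} .
\]
By \eqref{integr} and Fubini's theorem, the expectation of the right side is the derivative of $W(\gamma(r))$ for almost every $r$. By \eqref{arc}, that derivative is also $(\lambda W-j)(\gamma(r))$. Let $j$ run through a countable set of Lipschitz functions that is dense in $C_0(\R^n)$. For almost every $r$ we get the identity of finite signed measures
\[
\E\Big[\Big(\frac1{b^f(r)}-1\Big)(\lambda\mu_y^f-\delta_y)\Big]=0 .
\]
We have $\mu_y^f(\{y\})=0$, because $f(y)\neq0$. Evaluating on $\{y\}$, and substituting the result back, gives
\begin{equation}\label{first}
\E\frac1{b^f(r)}=1,\qquad\E\frac{\mu_y^f}{b^f(r)}=\mu_y .
\end{equation}

\emph{Step 5: the second moment.} Fix an interior point $r$ of $I$ satisfying \eqref{dens} and \eqref{first}, and set
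\[
Z_\delta^f=\frac{\mu_y^f(\Gamma_\delta^+)-\mu_y^f(\Gamma_\delta^-)}{\delta\,b^f(r)} .
\]
Then $\E Z_\delta^f\to1$ as $\delta\to0$. We claim that $Z^f_\delta\to b^f(r)^{-2}$, and that $Z_\delta^f\ge0$ for all $\delta$ below a bound independent of $f$.

Reversing the orientation of $\Gamma$ changes the signs of both the numerator and the denominator. So it is enough to treat the case $A:=b^f(r)>0$. Let $\tau_\pm$ be the time that $f$ takes to cross $\Gamma_\delta^\pm$. Let $P$ be the least period of the orbit of $f$ through $y$, with $P=\infty$ if the orbit is not periodic. Summing over the visits to each arc gives
\begin{equation}\label{Z}
\lambda\delta A\,Z_\delta^f=\frac{1-e^{-\lambda\tau_+}-e^{-\lambda(P-\tau_-)}(1-e^{-\lambda\tau_-})}{1-e^{-\lambda P}} .
\end{equation}
Since $\tau_\pm/\delta\to1/A$, it follows that $Z^f_\delta\to A^{-2}$.

For the sign, put $\ell=\dist(r,\partial I)$, $\beta=\lambda/\Lambda$ and $\xi=\Lambda\delta/A$, where $\delta<\ell$. We have $|b^f(r+s)-A|\le\Lambda|s|$, and $P$ exceeds the time needed to cross all of $\Gamma$. Integrating $1/b^f$ therefore gives
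\[
e^{-\lambda\tau_+}\le(1+\xi)^{-\beta},\qquad
e^{-\lambda\tau_-}\ge(1-\xi)_+^\beta,\qquad
e^{-\lambda(P-\tau_-)}\le(1+\Lambda\ell/A)^{-\beta}.
\]
Thus \eqref{Z} is nonnegative provided that
\begin{equation}\label{G}
G(\xi):=\frac{1-(1-\xi)_+^\beta}{1-(1+\xi)^{-\beta}}\le\Big(1+\frac{\Lambda\ell}{A}\Big)^\beta .
\end{equation}
The function $G$ is bounded on $(0,\infty)$. So there is $A_0>0$ such that \eqref{G} holds for all $\delta$ when $A\le A_0$. For $A\ge A_0$, the left side tends to $1$ as $\delta\to0$, uniformly in $A$. The right side is at least a constant larger than $1$, because $A$ is uniformly bounded. This proves the claim.

Fatou's lemma now gives $\E\, b^f(r)^{-2}\le1$. By \eqref{first}, the variable $1/b^f(r)$ has mean one and variance zero. Hence $\rho(\gamma(r),a)=0$ for almost every $r$, and $\rho(x,a)=0$ by continuity.
\end{proof}

At a single point there is also a converse, once the discount rate is allowed to vary.

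\begin{theorem}\label{thm:point}
Assume (H1) and (H3). A point $x$ belongs to $K$ if and only if \eqref{IDP} holds at $x$ for every $J$ satisfying (H2) and every $\lambda>L/2$.
\end{theorem}

\begin{proof}
One direction is Theorem \ref{thm:main}. For the other, fix $a\in U$, $\lambda>2L$, and a smooth function $j$ with bounded first and second derivatives. Take $J(y,a')=j(y)+N|a'-a|$, with $N=L\|\nabla j\|_\infty/(\lambda-L)$.

Replacing a control $u$ by the constant $a$ moves $x^f(\tau)$, and likewise $x_h^f(\tau)$, by at most $L\int_0^\tau e^{L(\tau-s)}|u(s)-a|\,ds$. The discounted integral of $j$ therefore changes by at most $N\int_0^\infty e^{-\lambda s}|u(s)-a|\,ds$. So the constant $a$ minimizes both $\cE^f$ and $\cE_h^f$. With this control, \eqref{hybrid} gives
\[
V(x)-T_hV(x)=\E\int_0^\infty e^{-\lambda s}\big[j(x^f(s))-j(x_h^f(s))\big]ds .
\]
Put $v=f(x,a)$, $\tilde v=\tilde f(x,a)$ and $\zeta=(x^f-x_h^f)/h$. Then $|\zeta(s)|\le2Ce^{Ls}$ for all $s$, and $\zeta(h)=v-\tilde v+O(h)$. Also $|\zeta(s)-\zeta(h)|\le2C(e^{Ls}-1)$ for $s\ge h$. The bracket above equals $h\nabla j(x^f(s))\cdot\zeta(s)+O(h^2e^{2Ls})$. Dividing by $h$ and using \eqref{IDP}, we find
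\[
\Big|\E\int_0^\infty e^{-\lambda s}\nabla j(x^f(s))\cdot(v-\tilde v)\,ds\Big|
\le2C\,\E\int_0^\infty e^{-\lambda s}|\nabla j(x^f(s))|(e^{Ls}-1)\,ds .
\]
Now let $\lambda\to\infty$. For $j(y)=p\cdot y$ the inequality reads $\lambda^{-1}p\cdot\E(v-\tilde v)=O(\lambda^{-2})$, so $\E v=\tilde v$. Next take $j(y)=|y-x|^2/2$ near $x$. Then $\nabla j(x^f(s))=sv+O(s^2)$, and the inequality reads $\lambda^{-2}\E[v\cdot(v-\tilde v)]=O(\lambda^{-3})$. The two conclusions give $\E|v-\tilde v|^2=0$.
\end{proof}

\section{Sharpness of the thresholds}

Our examples use an unstable equilibrium at which one control cannot hold two different states. Fix a smooth odd function $\sigma$ with $0\le\sigma'\le1$, $\sigma(z)=z$ on $[-1,1]$, and $\sigma=2$ on $[3,\infty)$. Let $j_0(z)=\min\{|z|,1\}$. Each example extends to higher dimensions by adding coordinates that do not move and do not enter the cost.

\begin{proposition}\label{prop:gap}
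Let $\lambda\le L$ and $0<\delta\le1$. Let $z_1,z_2$ solve $\dot z=L\sigma(z)+v(s)$ with the same measurable $v$, where $|v|\le3L$. If $|z_1(0)-z_2(0)|\ge\delta$, then
\[
\int_0^\infty e^{-\lambda s}\big(j_0(z_1)+j_0(z_2)\big)ds\ge c\max\{\delta^\alpha,\ \delta|\log\delta|\},
\]
where $c$ depends only on $\lambda$ and $L$.
\end{proposition}

\begin{proof}
Let $\tau\ge0$ be the first time at which some $|z_i|\ge1$. For $s<\tau$,
\[
2\ge j_0(z_1)+j_0(z_2)\ge|z_1-z_2|\ge\delta e^{Ls}.
\]
Hence $\delta e^{L\tau}\le2$. Speeds are at most $5L$, so some $|z_i|\ge1/2$ throughout $[\tau,\tau+1/(10L)]$. The integral is therefore at least $\delta\tau+ce^{-\lambda\tau}$, which is at least $c\delta^\alpha$. Moreover, either $\tau\ge|\log\delta|/(2L)$, or $e^{-\lambda\tau}\ge\delta^{1/2}\ge\delta|\log\delta|$.
\end{proof}

\begin{theorem}\label{thm:sharp1}
Let $n=1$ and $0<\lambda\le L$. There are $U$, $C$, $\tilde f$, $J$ satisfying (H1)--(H3), and a point $x$, with the following properties. All beliefs below have the form $\frac12(\delta_{\tilde f}+\delta_f)$ with $f\in X$.
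\begin{itemize}
\item[$i)$] If $k\ge1$ is real and $\lambda\le L/(k+1)$, there is a belief with $(-\infty,x]\subset K$ and $\rho_r(x)=O(r^k)$ for which \eqref{HJ} fails at $x$.
\item[$ii)$] If in addition $k$ is an integer, there is a belief on $C^\infty$ fields with $\rho_r(x)=O(r^k)$ for which \eqref{HJ} fails at $x$.
\item[$iii)$] There are $c_0>0$ and beliefs on $C^\infty$ fields, with $\sup\rho$ arbitrarily small, for which $0\in D^-V(x)$ and $H(x,0)-\lambda V(x)=c_0$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $U=[0,6]$, $C=5L$, $\tilde f(y,a)=L(\sigma(y)+a/2)$, $J=j_0$ and $x=-5$. On $I=(-6,-4)$ we have $J=1$, and $\tilde f=L(a/2-2)$ ranges over $[-2L,L]$.

Let $V_0$ be the value function of the true system. From $y\in I$, the control $a=6$ reaches $0$ by time $6/L$, and $a=0$ then stays there at no cost. Until this arrival every other trajectory lies to the left of this one, and $j_0$ is nonincreasing on $(-\infty,0]$. So this strategy is optimal, and every control has paid at least $V_0(y)$ by time $6/L$. On $I$ we find $V_0(y)=1/\lambda-Be^{\lambda y/L}$, with $B>0$. Setting $p_0=V_0'(x)<0$, we have
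\begin{equation}\label{defect}
H(x,p)-\lambda V_0(x)=L(p-p_0)\qquad\text{for }p\le0 .
\end{equation}

Let $\psi\in C^{1,1}$ have compact support in $I$, with $\psi(x)=0$. For small $\eta>0$ set
\[
\Psi(y)=y+\eta\psi(y),\qquad f(y,a)=\tilde f(y,a)/\Psi'(y).
\]
Then $\Psi'\ge1/2$, the map $\Psi$ preserves $I$, $f\in X$, and $\rho(y,a)\le c\eta|\psi'(y)|$. Both $\tilde f(\cdot,a)$ and $J$ are constant on $I$. Hence $\Psi(x^f(s;y,u))=\tilde x(s;\Psi(y),u)$ and $J\circ\Psi=J$. It follows that
\[
V(y)=\inf_{u\in\mathcal U}\tfrac12\big(\cE^{\tilde f}(y,u)+\cE^{\tilde f}(\Psi(y),u)\big).
\]
In particular $V(x)=V_0(x)$. Since $\sigma$ is nondecreasing, the distance between the two trajectories in this formula never decreases. Applying Proposition \ref{prop:gap} from time $6/L$ gives, for $y\in I$,
\begin{equation}\label{lower}
V(y)\ge\tfrac12\big(V_0(y)+V_0(\Psi(y))\big)+c\max\{\delta^\alpha,\delta|\log\delta|\},\qquad\delta=\eta|\psi(y)|,
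\end{equation}
where the last term is read as $0$ if $\delta=0$.

For $i)$, take $\psi=(y-x)_+^{k+1}$ near $x$, and $\psi=0$ to the left of $x$. For $ii)$, take $\psi$ smooth and equal to $(y-x)^{k+1}$ near $x$. Since $(k+1)\alpha\le1$, in both cases \eqref{lower} gives
\[
V(y)\ge V(x)+p_0(y-x)+c\eta^\alpha(y-x)_++O(|y-x|^2).
\]
So $D^-V(x)$ contains some $p\in(p_0,0)$, and \eqref{HJ} fails by \eqref{defect}.

For $iii)$, take $\psi$ smooth and equal to $y-x$ near $x$. The logarithmic term in \eqref{lower} makes $x$ a local minimum of $V$, for every small $\eta$. By \eqref{defect} we may take $c_0=-Lp_0$, while $\sup\rho\le c\eta$.
\end{proof}

\textbf{Remark:} Take $k=1$ in part $i)$. For $\lambda\le L/2$ it shows that the theorem of \cite{MP} does not extend to the boundary of the learned ball. It also shows that Corollary \ref{cor:path} fails in this range. Indeed, start at $-6$ with an exploring control equal to $6$ outside a set of small measure, and let $t$ be the first arrival time at $x$. The belief of the example is consistent at time $t$.

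\medskip
In these examples $V$ is not differentiable at $x$. The last example has no such singularity, and the equation fails on a subset of $K$ of positive measure. The two models separate by an amount $d(y)$ that records the initial position $y$, although $d'$ vanishes on most of the interval. Functions of this kind are familiar from counterexamples to Sard-type statements, going back to Whitney \cite{W}. To cancel the separation, the controller must copy $y$ into another coordinate, and the cost then reads that coordinate.

\begin{theorem}\label{thm:sharp2}
Let $n=3$, let $k\ge1$ be an integer, and let $0<\lambda<L/(k+1)$. Let $0<\e<1$, and let $\Phi:[0,1]\to\R$ be any Lipschitz function. There are data satisfying (H1)--(H3) and (R$_k$), with $\pi=\frac12(\delta_{\tilde f}+\delta_f)$, such that the cube $Q=(0,1)^3$ satisfies $|Q\cap K|>1-\e$ and
\[
\tilde f=(1,0,0),\qquad J=0,\qquad V(y,z,w)=\Phi(y)\qquad\text{on }Q .
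\]
In particular, for $\Phi\equiv1$, equation \eqref{HJ} fails at every point of $Q$.
\end{theorem}

\begin{proof}
\emph{Step 1: the function $d$.} Let $\chi\ge0$ be smooth, with support in $(0,1)$ and integral $1$. Put $r_i=\e2^{-i}/(2i^2)$ and
\[
g(y)=\eta\sum_{i\ge1}\frac{r_i^k}{i^2}\sum_{l=-2^i}^{2^{i+1}-1}\chi\Big(\frac{y-l2^{-i}}{r_i}\Big),\qquad d(y)=\int_0^yg .
\]
For fixed $i$ the bumps have disjoint supports, so the $i$-th term has $C^k$ norm $O(i^{-2})$. Thus $g\in C^k$, with support in $[-1,2]$. Fix $\eta>0$ so small that $g$ is $L$-Lipschitz and $\int g\le1$. The set $\{g\ne0\}\cap[0,1]$ has measure at most $\sum_i2^ir_i<\e$.

A subinterval of $[-1,2]$ of length $\ell>0$ contains a dyadic interval of length $2^{-i}\ge\ell/6$, with $i\ge1$. The integral of $g$ over it is at least $\eta i^{-2}r_i^{k+1}$. This is at least $c2^{-i/\alpha}$, because $1/\alpha>k+1$. Hence
\begin{equation}\label{code}
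|d(y)-d(y')|^\alpha\ge c|y-y'|\qquad\text{for }y,y'\in[-1,2].
\end{equation}

\emph{Step 2: the data.} For $N\ge2$ and $i=1,2$, let $\chi_i(y)=N^{-1}\chi(y/N-i)$. This function has integral $1$ and support in $(iN,(i+1)N)$. Let $\theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,3]$ and to $\arcsin 1$ on $[4,\infty)$. Put $S(y)=\sin\theta(y/N)$. With $U=[-1,1]^2$, define
\begin{align*}
\tilde f(y,z,w,a)&=\big(1,\ \chi_1(y)a_1+LS(y)\sigma(z),\ \chi_1(y)a_2\big),\\
f(y,z,w,a)&=\tilde f(y,z,w,a)+\big(0,\ g(y)+\chi_2(y)(d(w)-d(2)),\ 0\big).
\end{align*}
The terms containing $g$, $\chi_1$, $\chi_2$ and $S$ occupy disjoint ranges of $y$. Those containing $\chi_1$ or $\chi_2$ have first derivatives of size $O(1/N)$ in all variables. Also
\[
|\nabla(S(y)\sigma(z))|^2\le\sin^2\theta+4N^{-2}(\theta')^2\cos^2\theta\le1
\]
for large $N$. So we can fix $N$ such that both fields satisfy (H1), with the given $L$ and some $C$. Their derivatives up to order $k$ are bounded, so (R$_k$) holds.

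Extend $\phi(y)=e^{-\lambda y}\Phi(y)$ to a bounded Lipschitz function on $\R$. For $M>0$ to be chosen, set
\[
J(y,z,w)=e^{\lambda y}\chi_2(y)\phi(w)+MS(y)j_0(z).
\]
This cost satisfies (H2). On $Q$ we have $\tilde f=(1,0,0)$ and $J=0$, and $K$ contains every point of $Q$ with $g(y)=0$.

\emph{Step 3: the value function.} Start from $(y,z,w)\in Q$ with any control. The first and third coordinates are the same in both models. Once the first has passed $2N$, the third is a constant $\bar w\in[-1,2]$. The first term of $J$ therefore contributes exactly $e^{\lambda y}\phi(\bar w)$.

When the first coordinate reaches $3N$, the second coordinates of the two models differ by
\[
(d(2)-d(y))+(d(\bar w)-d(2))=d(\bar w)-d(y).
\]
Their distance does not decrease afterwards. From time $4N-y$ on, $S=1$ and both solve $\dot z=L\sigma(z)$. By Proposition \ref{prop:gap} and \eqref{code}, the averaged cost is at least
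\[
e^{\lambda y}\phi(\bar w)+cM|\bar w-y|,
\]
with $c$ independent of $M$, the control and the initial point. Choose $M$ with $cM\ge e^\lambda\operatorname{Lip}(\phi)$. Then every control costs at least $e^{\lambda y}\phi(y)=\Phi(y)$.

The constant control $(-z,\,y-w)$ attains this bound. It gives $\bar w=y$, and in both models the second coordinate is $0$ from the moment the first reaches $3N$. Thus $V=\Phi(y)$ on $Q$. For $\Phi\equiv1$ we have $\lambda V=\lambda$ and $H(\cdot,\nabla V)=0$ throughout $Q$.
\end{proof}

\section*{Conclusion}

Under the standing assumptions of \cite{MP}, exact knowledge of the dynamics at one state guarantees the Hamilton--Jacobi equation there precisely when $\lambda>L/2$. Approximate knowledge guarantees an approximate equation precisely when $\lambda>L$. On open sets, exact knowledge is necessary if the equation is to hold for all costs. Two questions are not settled here. We have shown that the almost everywhere threshold $L/(k+1)$ is sharp only for $n\ge3$. Also, our converse at a single point uses the relation \eqref{IDP} and arbitrarily large discount rates, and we do not know whether one rate suffices there.

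\end{document}
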